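# Characterizing When Distance from Initialization Controls Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Magen and Shamir showed that bounding the Frobenius distance of a weight matrix from its initialization gives size-independent sample complexity in some cases and not in others. We characterize when it does. For networks of any depth and width, with arbitrary Lipschitz activations and an arbitrary initialization, the outputs and linear probes have size-independent sample complexity if and only if they have it when *only the biases* are trained. The cost of passing from biases to all weights does not depend on the depth, the width or the input dimension. For one layer, distance $B$ and accuracy $\epsilon$, it is a factor $2^{O(B^2/\epsilon^2)}$, which is optimal.

We then determine the worst-case sample complexity of $x\mapsto f(Wx)$ around every reference matrix, in terms of its singular values and the width, whenever the input dimension is at least logarithmic in the width. Finally, for Gaussian initialization, we show that the distribution-free sample complexity can first grow linearly with the width and then drops to a size-independent value.

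## 1 Introduction

We study predictors built from layers $x\mapsto f(Wx)$, where the Lipschitz map $f$ is fixed and the matrix $W$ is learned, starting from a reference matrix $W_0$. The basic example is the class
$$
\mathcal F_B^{f,W_0}=\{x\mapsto f(Wx)\;:\;W\in\mathbb R^{n\times d},\ \|W-W_0\|_F\le B\} \tag{1}
$$
on the Euclidean unit ball. Here $f:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz. It may be a loss function, or all the remaining layers of a network.

When $n=1$, uniform convergence to accuracy $\epsilon$ takes $O(B^2/\epsilon^2)$ samples, whatever $f$ and $W_0$ are. Magen and Shamir [MS23] found two ways in which this fails for large $n$. With $W_0=0$, there is still a bound free of $n$ and $d$, but in the worst case it is $2^{\tilde\Theta(B^2/\epsilon^2)}$. For certain pairs $(f,W_0)$ with $\|W_0\|=O(\epsilon)$, there is no such bound at all.These results do not tell us which activations and initializations lie on which side, or what happens when many layers are trained together. Our starting point is a feature of the second construction. It changes a single column of $W$, and that column multiplies a constant input coordinate. In other words, it trains only a bias. We show that every failure of size-independence can be traced to the biases.

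Section 3 treats arbitrary feed-forward networks:

- Theorem 1 bounds the metric entropy of a fully trained network by that of its bias-only version, times a factor depending only on $B$ and $\epsilon$. This gives a necessary and sufficient condition for size-independent sample complexity (Corollary 1).
- As an application, take element-wise Lipschitz activations, an arbitrary first layer, and further hidden layers initialized at the identity. The sample complexity is then independent of the width, the input dimension and the depth (Corollary 2).
- For one layer, we characterize the functions $f$ that tolerate every initialization of bounded spectral norm (Corollary 3). A standard convex loss, the nuclear norm, fails the test.

Section 4 gives explicit answers for the class (1):

- For **every** $W_0$, with singular values $\sigma_j$, the worst-case sample complexity over $f$ is
$$
\frac{B^2}{\epsilon^2}\,\min\Big\{n,\ 2^{B^2/\epsilon^2}\prod_j\max\{1,\sigma_j/\epsilon\}\Big\},
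$$
up to a constant rescaling of $\epsilon$, provided that $d\ge 2\lceil\log_2 n\rceil$ (Theorem 2). In this range, it answers the question of [MS23] about the joint dependence on $n$ and $d$.
- Suppose instead that $W_0$ has i.i.d. $\mathcal N(0,s^2/n)$ entries, drawn independently of $f$. Then there is a threshold at width $n\approx s^2d/\epsilon^2$ (Theorem 3). Below it, the class can shatter $\Omega(\min\{n,d\})$ points. Above it, the sample complexity is $2^{\tilde O(B^2/\epsilon^2)}$ for every fixed $f$, even on inputs chosen after seeing $W_0$.

Section 5 lists what remains open. All proofs are in the appendix.

### 1.1 Comparison to Previous Work

**General Lipschitz activations.** The closest work is [MS23], whose exponential lower bound builds on Daniely and Granot [DG24]. Its upper bound requires $W_0=0$ and is $(B/\epsilon)^{O(B^2/\epsilon^2)}$. Theorem 2 covers every $W_0$ and removes the logarithm from the exponent. We use two ideas from [MS23]: discarding small singular values, and letting $Wx_i$ encode both the index $i$ and a whole labeling.

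**Vector-valued prediction.** Maurer's contraction inequality [Mau16] gives the upper bound $O(nB^2/\epsilon^2)$. Schliserman and Koren [SK24] match it up to logarithms, for convex losses and a specially constructed $W_0$. Theorem 2 identifies the reference matrices for which this rate is attained, without requiring convexity.

**Distance from initialization.** The bounds of [BFT17] allow any depth and any reference matrices, but use a norm that can exceed the Frobenius norm by a power of the width. Nagarajan and Kolter [NK19] prove a width-independent bound for linear networks. For element-wise activations, [DG19] treats smooth networks of constant depth, and [DG24, MS23, LX26] treat one hidden layer. The size-independent results of [GRS18, VSS22, FO26] constrain the weights themselves. All of these are sufficient conditions. We know of no earlier condition that is also necessary.

**Techniques.** Theorem 1 uses Maurey's sampling method [Pis81], together with the Gaussian sign identity behind the little Grothendieck theorem. Unbiased compression of networks appears in [DG19], and the link between communication and VC dimension in [KNR99]. Theorem 3 rests on a version of Milman's theorem on random sections [Mil71] that is uniform over translations. Its proof applies Gaussian PAC-Bayes bounds at many scales, in the spirit of [AB07, CG17]. Playing concentration against a parameter count is also the idea of [BS21]. Bias-only training [BRG22] and linear probes [AB16] come from applied work.

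## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B^d$ for the unit ball of $\mathbb R^d$, and $e_i$ for the standard basis vectors. For a vector $h$, let $\bar h=(h,1)$. We set $\operatorname{sgn}0=1$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Sample Complexity Measures.** Let $\mathcal F$ be a class of real-valued functions.

- Its *Rademacher complexity* is $\mathcal R_m(\mathcal F)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_i\xi_ig(x_i)$, where the $\xi_i$ are independent uniform signs. This is non-increasing in $m$. The *sample complexity* $\mathrm{SC}(\mathcal F,\epsilon)$ is the least $m\geq 1$ with $\mathcal R_m(\mathcal F)\le\epsilon$.
- The class *shatters* $x_1,\dots,x_m$ with margin $\gamma$ if there are thresholds $\theta_i$ such that, for every $y\in\{\pm1\}^m$, some $g\in\mathcal F$ has $y_i(g(x_i)-\theta_i)\ge\gamma$ for all $i$. The largest such $m$ is $\operatorname{fat}(\mathcal F,\gamma)$.
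- Its *entropy* $H(\mathcal F,\epsilon)$ is the supremum, over finite samples, of the natural logarithm of the $\epsilon$-covering number in the empirical $L_2$ metric. Centers need not belong to $\mathcal F$.

Suppose that all members of $\mathcal F$ lie within $M$ of one fixed function. For $0<\epsilon<M$,
$$
\mathcal R_m(\mathcal F)\le\epsilon+M\sqrt{2H(\mathcal F,\epsilon)/m},\qquad
H(\mathcal F,\epsilon)\le C\operatorname{fat}(\mathcal F,c\epsilon)\ln(2M/\epsilon). \tag{2}
$$
These are Massart's lemma and the theorem of Mendelson and Vershynin [MV03]. Conversely, if $D$ points are shattered with margin $\gamma$, then
$$
\mathcal R_m(\mathcal F)\ge\tfrac\gamma2\min\{1,\sqrt{D/m}\}. \tag{3}
$$
To see this, repeat each point $\lceil m/D\rceil$ times and apply Khintchine's inequality.

We call a collection of classes with a common $M$ *size-independent* if, for each $\epsilon>0$, the sample complexity is bounded over the collection. By (2) and (3), we may equally use the entropy or the fat-shattering dimension.

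Finally, by Sudakov's inequality [LT91], the class $\{x\mapsto\langle v,x\rangle:\|v\|\le1\}$ on $\mathbb B^d$ has entropy at most $C/\epsilon^2$.

## 3 Neural Networks with General Activations and Initializations

### 3.1 A Reduction from Weights to Biases

A *reference network* consists of matrices $W_1^0,\dots,W_k^0$ and $1$-Lipschitz maps $f_1,\dots,f_k$ between Euclidean spaces of compatible dimensions, with $f_k$ real-valued. The maps need not act element-wise. Given perturbations $\Delta_1,\dots,\Delta_k$ and an input $x\in\mathbb B^d$, define
$$
h_0=x,\qquad h_j=f_j\big(W_j^0h_{j-1}+\Delta_j\bar h_{j-1}\big).
$$
The last column of $\Delta_j$ is a bias. As a normalization, we assume that $\|W_j^0\|\le1$ for $j\ge2$, and that the unperturbed network has $\|h_j\|\le1$ for all $j<k$.

For perturbations satisfying $\sum_j\|\Delta_j\|_F\le B$, we consider two classes:

- $\mathcal F_B$ consists of the *outputs* $x\mapsto h_k$.
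- $\mathcal P_B$ consists of the *probes* $x\mapsto\langle v,\bar h_j\rangle$, where $0\le j<k$ and $\|v\|\le1$.

Let $\mathcal F_B^{\rm bias}$ and $\mathcal P_B^{\rm bias}$ be the subclasses in which only the last column of each $\Delta_j$ may be non-zero.

**Remark 1.** Any network whose activations are Lipschitz and fix the origin can be rescaled to this form. Changes to a weight matrix are then measured relative to its initial spectral norm bound. The accuracy is measured relative to the product of these bounds and the Lipschitz constants.

**Theorem 1.** *Fix any reference network and any $B,\epsilon>0$. Let $T=\lceil1600\,e^{4B}B^2/\epsilon^2\rceil$ and $B'=11e^BB$. For $\mathcal G\in\{\mathcal F,\mathcal P\}$,*
$$
H(\mathcal G_B^{\rm bias},\epsilon)\;\le\;H(\mathcal G_B,\epsilon)\;\le\;2^{CT}\Big(1+H(\mathcal G_{B'}^{\rm bias},\epsilon/2)+H(\mathcal P_{B'}^{\rm bias},1/T)\Big).
$$

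Neither $T$ nor $B'$ involves the depth, the widths or the input dimension. The powers of $e^B$ appear because training can increase the product of the spectral norms by a factor $e^B$. The characterization follows at once.

**Corollary 1.** *For any collection of reference networks, the following are equivalent.*

1. *For every $B$, the classes $\mathcal F_B$ and $\mathcal P_B$ are size-independent.*
2. *For every $B$, the classes $\mathcal F_B^{\rm bias}$ and $\mathcal P_B^{\rm bias}$ are size-independent.*

Probes cannot be left out. A hidden neuron that the reference network ignores may be very sensitive to earlier biases, and changing a single weight connects it to the output.

The proof of Theorem 1 simulates a trained network by a binary decision tree of depth $O(T)$. At each node, we read a few probes and extract one bit from them. According to that bit, we add or subtract a fixed vector at some layer. All inputs that reach the same node have received the same vectors, so on these inputs the simulation is a bias-only network.

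The difficulty is that there may be many more layers than bits. Their small perturbations can add up, so they cannot simply be dropped. We therefore choose the layers and the vectors at random, in such a way that the simulated perturbation is conditionally unbiased. The sampling errors then accumulate in squares, despite the nonlinearities between them.

**Application to Deep Neural Networks.** Bias-only classes are often easy to analyze. If the later reference matrices are diagonal, as with identity initialization, the coordinates of a bias-only network evolve independently. Its probes are then additive models.

**Corollary 2.** *Let $k\ge2$, and suppose that every $f_j$ acts element-wise and fixes the origin. Let all the $W_j^0$ have spectral norm at most $1$, with $W_2^0,\dots,W_{k-1}^0$ diagonal. For $B\ge1\ge\epsilon$,*
$$
\mathrm{SC}(\mathcal F_B,\epsilon)\le\exp(Ce^{4B}B^2/\epsilon^2).
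$$

The trained matrices may be dense, and no smoothness is needed. For $k=2$, the bound of [DG24] has a far better dependence on $B$ and $\epsilon$, but contains logarithms of the network size.

### 3.2 Activations That Tolerate Every Initialization

Return to the class (1). Its bias-only counterpart is
$$
\mathcal T_B^{f,W_0}=\{x\mapsto f(W_0x+b):\|b\|\le B\}.
$$
Apply Theorem 1 with $k=1$ and radius $1$ to the function $f(B\,\cdot)/B$ and the matrix $W_0/B$. The probes are affine functions of $x$, so their entropy at scale $1/T$ is $O(T^2)$. Combining this with (2) gives, for every $f$, every $W_0$ and every $\epsilon\le B$,
$$
\mathrm{SC}(\mathcal F_B^{f,W_0},\epsilon)\le2^{CB^2/\epsilon^2}\Big(1+H(\mathcal T_{30B}^{f,W_0},\epsilon/4)\Big). \tag{4}
$$
The exponential factor is necessary. When $W_0=0$, the class $\mathcal T$ contains only constants, and yet the exponential lower bound of [MS23] applies. Thus the two factors in (4) correspond to the two lower bounds of [MS23].

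**Corollary 3.** *Let $\Phi$ be any collection of real-valued $1$-Lipschitz functions on Euclidean spaces. Exactly one of the following holds.*

1. *For all $B,\epsilon>0$, the quantity $\mathrm{SC}(\mathcal F_B^{f,W_0},\epsilon)$ is bounded over $f\in\Phi$, all $d$, and all $W_0$ with $\|W_0\|\le B$.*
2. *There are $R,\gamma>0$ such that, for every $m$, some $f\in\Phi$ admits thresholds $\theta_i$ and vectors $a_i,b_y$ of norm at most $R$ with*
$$
y_i\big(f(a_i+b_y)-\theta_i\big)\ge\gamma\qquad\text{for all }i\le m,\ y\in\{\pm1\}^m .
$$

**Remark 2.** The same dichotomy holds if distance is measured in any Schatten $p$-norm with $1\le p<\infty$. The lower bound uses only rank-one perturbations. For the upper bound, the case $p\le2$ is immediate. For $p>2$, a matrix of Schatten norm at most $B$ is within $\epsilon$, in spectral norm, of a matrix of Frobenius norm at most $B^{p/2}\epsilon^{1-p/2}$.

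**Example (the nuclear norm).** Let $f(X)=\|X\|_*/\sqrt N$ on $N\times N$ matrices. This function is convex and $1$-Lipschitz in the Frobenius norm.

Take $N=2^m$ and index the coordinates by $u\in\mathbb F_2^m$. Let $Z_i$ be diagonal with entries $(-1)^{u_i}$, and let $X_w$ be the permutation matrix of $u\mapsto u+w$. If $w_i=1$, these matrices anticommute, so $(Z_i+X_w)^2=2I$. If $w_i=0$, they commute and their product has trace zero, so half the singular values of $Z_i+X_w$ equal $2$ and the rest vanish. Therefore
$$
f\big((Z_i+X_w)/\sqrt N\big)=\begin{cases}\sqrt2&\text{if }w_i=1,\\ 1&\text{if }w_i=0.\end{cases}
$$
The second alternative of Corollary 3 holds with $R=1$ and $\gamma=1/5$. On the other hand, stochastic gradient descent minimizes any convex Lipschitz loss over this class with $O(B^2/\epsilon^2)$ samples [MS23, Theorem 4]. So learnability without uniform convergence already occurs for this standard loss.

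## 4 Linear Predictors with a Given Width and Initialization

### 4.1 Tight Bounds for Every $W_0$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W_0$, and define
$$
\nu_\epsilon=\prod_j\max\{1,\sigma_j/\epsilon\},\qquad
M_\epsilon=\frac{B^2}{\epsilon^2}\min\big\{n,\ 2^{B^2/\epsilon^2}\nu_\epsilon\big\}.
$$

**Theorem 2.** *Let $n\ge20$, $d\ge2\lceil\log_2n\rceil$ and $0<\epsilon\le B$. For every $W_0\in\mathbb R^{n\times d}$,*
$$
\sup_f\ \mathrm{SC}(\mathcal F_B^{f,W_0},C\epsilon)\;\le\;M_\epsilon\;\le\;\sup_f\ \mathrm{SC}(\mathcal F_B^{f,W_0},\epsilon/50),
$$
*where $f$ ranges over all $1$-Lipschitz functions.*

In particular, reference matrices of bounded spectral norm admit a bound free of $n$ and $d$, for all $f$, exactly when they have boundedly many singular values above each positive level. The theorem also shows that growth linear in the width needs only $d=O(\log n)$. The corresponding construction in [MS23] uses $d=\Theta(n)$.

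For $W_0=0$, $d=2\lceil\log_2n\rceil$ and $B=\sqrt d$, the proof shatters at least $nd/4$ points with constant margin. Daniely and Granot [DG24] asked whether a lower bound linear in the number of parameters is possible, and this shows that it is.

The upper bound combines Maurer's inequality with (4), since $\nu_\epsilon$ measures the covering number of the ellipsoid $W_0\mathbb B^d$. For the lower bound, we spend part of the distance budget on enlarging this ellipsoid, so that it holds more distinguishable indices. The rest stores labelings for several independent groups of inputs.

### 4.2 A Width Threshold for Gaussian $W_0$

The worst-case function in Theorem 2 is adapted to $W_0$. Usually the activation is fixed first and the initialization is drawn afterwards. This changes the answer, but only when the layer is wide enough.

**Theorem 3.** *Let $W_0\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,s^2/n)$ entries. Let $0<\epsilon\le\min\{B,s\}$ and $L=\ln(es/\epsilon)$.*

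1. *If $n\ge CLs^2d/\epsilon^2$, then for every fixed $1$-Lipschitz $f$, with probability at least $1-2e^{-c\epsilon^2n/s^2}$,*
$$
\mathrm{SC}(\mathcal F_B^{f,W_0},\epsilon)\le\exp(CL^3B^2/\epsilon^2).
$$
2. *If $n\le s^2d/\epsilon^2$, then there is a fixed $1$-Lipschitz $f$ such that, with probability at least $1-e^{-d/32}$, the class $\mathcal F_B^{f,W_0}$ shatters $\lfloor\min\{n/2,d/8\}\rfloor$ points with margin $\epsilon/32$.*

For example, fix $s=B=1$ and a small accuracy. At width $n=d$, the sample complexity can be $\Omega(d)$. Widening the layer by a constant factor brings it below a constant. In the wide regime $\|W_0\|$ is of order $s$, and it enters the exponent only through a logarithm.

The exponent $B^2/\epsilon^2$ in part 1 cannot be improved. As $n\to\infty$ with $d$ fixed, any fixed set of rows of $W_0$ tends to zero, so the lower bound for $W_0=0$ persists.

By (4), part 1 only requires us to understand the translates of $f$ on a random subspace. A single Lipschitz function is almost radial on such a subspace [Mil71]. This cannot hold for all translates together, because $b$ may depend on $W_0$. We show that each translate is almost radial outside of about $L^2B^2/\epsilon^2$ directions.

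A union bound over $b$ would give about $s^2/\epsilon^2$ directions, which can be much larger. To avoid this, we split the Gaussian randomness into scales. At coarse scales the fluctuations are larger, but different biases are harder to tell apart, and the two effects cancel.

## 5 Discussion and Open Problems

Whether distance from initialization controls sample complexity is decided by the biases. Theorem 1 is a reduction, so the bias-only classes of a particular architecture still have to be analyzed, as we did in several cases above.

Several questions remain. The exponential factor is unavoidable in general, and we have not characterized the activations whose sample complexity is *polynomial* in $B/\epsilon$. For deep networks, we do not know whether the factor $e^{4B}$ can be removed when the trained matrices are also required to have spectral norm at most $1$. Theorem 2 leaves out input dimensions below $2\lceil\log_2n\rceil$. Finally, the two sides of the threshold in Theorem 3 differ by a factor of order $L$.

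## A Proofs

We use three elementary facts.

- For $\delta\le1$, the ball $\mathbb B^p$ contains a $\delta$-net of size at most $(3/\delta)^p$.
- An ellipsoid with semi-axes $\alpha_j$ contains a $\delta$-separated set of size at least $\prod_j\max\{1,\alpha_j/\delta\}$. This follows by comparing volumes in the span of the axes longer than $\delta$.
- Any assignment of the values $\pm\delta/2$ to a $\delta$-separated set extends to a $1$-Lipschitz function on the whole space.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $A$ be a matrix with $T$ columns, and let $R>0$. There is a random pair $(u,\chi)$, where $u$ is a vector with $\|u\|\le\sqrt{\pi/2}\,R\|A\|_F$ and $\chi$ is a function of the form*
$$
\chi(z)=\operatorname{sgn}\big(\|z\|\operatorname{sgn}\langle g,z\rangle-\tau\big),\qquad g\in\mathbb R^T,\ \tau\in\mathbb R,
$$
*such that $\mathbb E[\chi(z)u]=Az$ whenever $\|z\|\le R$.*

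*Proof.* We may assume $A\ne0$. Let $g_0$ be a standard Gaussian vector, and let $a=\mathbb E\|Ag_0\|\le\|A\|_F$. Draw $g$ with density $\|Ag\|/a$ relative to the law of $g_0$, and draw $\tau$ independently and uniformly from $[-R,R]$. Put $u=\sqrt{\pi/2}\,Ra\,Ag/\|Ag\|$. Averaging over $\tau$ first,
$$
\mathbb E[\chi(z)u]=\sqrt{\pi/2}\,\|z\|\,A\,\mathbb E[g_0\operatorname{sgn}\langle g_0,z\rangle]=Az.\qquad\square
$$

The first inequality of the theorem holds by inclusion. For the second, assume that the right-hand side is finite, and fix inputs $x_1,\dots,x_m$. Put $R=2e^B$ and $\eta=R/\sqrt T$. Before looking at any trained network, fix the following objects:

- an $\eta$-net $Z\subseteq R\mathbb B^T$ with $|Z|\le(3\sqrt T)^T$;
- for each non-empty subset of the sample, a minimal $(1/T)$-cover of $\mathcal P_{B'}^{\rm bias}$ and a minimal $(\epsilon/2)$-cover of $\mathcal G_{B'}^{\rm bias}$, both in the empirical $L_2$ metric of that subset.

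Now fix a member of $\mathcal G_B$, with perturbations $\Delta_j$ and representations $h_j$. Let $\beta_j=\|\Delta_j\|_F$.

**Step 1: norms and truncation.** Let $D_j$ be the distance of $h_j$ from its unperturbed value. Then $D_0=0$ and $\|\bar h_{j-1}\|\le2+D_{j-1}$, so
$$
D_j\le D_{j-1}+\beta_j(2+D_{j-1}).
$$
Hence $2+D_j\le2\prod_{l\le j}(1+\beta_l)\le R$. In particular, $\|\bar h_j\|\le R$ for $j<k$. This also shows that (2) applies to $\mathcal F_B$ and $\mathcal P_B$ with $M=R$.

Let $V_j$ be the matrix whose $T$ rows are the top right singular vectors of $\Delta_j$, padded with zero rows if necessary. Set $A_j=\Delta_jV_j^\top$. Then
$$
\|V_j\|\le1,\qquad\|A_j\|_F\le\beta_j,\qquad\|\Delta_j-A_jV_j\|\le\beta_j/\sqrt T.
$$

**Step 2: the simulation.** Independently for each layer, draw $N_j\sim\mathrm{Poisson}(\lambda_j)$ with $\lambda_j=T\beta_j/B$. Draw also $N_j$ independent pairs $(u_{jt},\chi_{jt})$ from Lemma 1, applied to $A_j$. All sample points share this randomness.

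Starting from $\tilde h_0(i)=x_i$, define
$$
b_j(i)=\frac1{\lambda_j}\sum_{t=1}^{N_j}\chi_{jt}(z_j(i))\,u_{jt},\qquad
\tilde h_j(i)=f_j\big(W_j^0\tilde h_{j-1}(i)+b_j(i)\big),
$$
with $b_j=0$ if $\beta_j=0$. It remains to specify the *readings* $z_j(i)\in Z$.

Before layer $j$, partition the sample into *cells* according to all the earlier bits $\chi_{lt}(z_l(i))$. Within a cell, all points have received the same biases. Each of the $\sum_{l<j}N_l$ terms in these biases has norm at most $\sqrt{\pi/2}\,RB/T$.

If $\sum_{l<j}N_l\le4T$, the bias norms sum to at most $4\sqrt{\pi/2}\,RB\le B'$. On each cell, every coordinate of $V_j(\tilde h_{j-1}(i),1)$ therefore agrees with a member of $\mathcal P_{B'}^{\rm bias}$. Replace it by the nearest element of the cover fixed for that cell. If $\sum_{l<j}N_l>4T$, leave the coordinates unchanged.

In either case, project the resulting vector onto $R\mathbb B^T$ and round it to $Z$. This defines $z_j(i)$. It depends only on the randomness of earlier layers.

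**Step 3: the error.** For a random family $w=(w(i))_{i\le m}$, write $|w|=(\mathbb E\frac1m\sum_i\|w(i)\|^2)^{1/2}$. Let $\delta_j=|\tilde h_j-h_j|$.

Replacing $T$ coordinates by cover elements costs at most $1/\sqrt T\le\eta$ in this norm. Projection does not increase the distance to $V_j\bar h_{j-1}$, which lies in $R\mathbb B^T$. Rounding costs at most $\eta$. Thus
$$
|z_j-V_j\bar h_{j-1}|\le\delta_{j-1}+2\eta.
$$

Condition on the earlier layers. Then $b_j(i)$ is a compound Poisson sum with mean $A_jz_j(i)$. Its expected squared distance from this mean is $\mathbb E\|u_{j1}\|^2/\lambda_j\le2B\beta_j\eta^2$. The conditional mean of the error in the argument of $f_j$ is
$$
W_j^0(\tilde h_{j-1}-h_{j-1})+A_j(z_j-V_j\bar h_{j-1})-(\Delta_j-A_jV_j)\bar h_{j-1}.
$$
The first term vanishes for $j=1$, so no bound on $\|W_1^0\|$ is needed. By the bias–variance decomposition, and since $f_j$ is $1$-Lipschitz,
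$$
\delta_j^2\le\big((1+\beta_j)\delta_{j-1}+3\beta_j\eta\big)^2+2B\beta_j\eta^2 .
$$

Let $B_j=\sum_{l\le j}\beta_l$. Using $\sqrt{(a+p)^2+q^2}\le a+\sqrt{p^2+q^2}$ for $a\ge0$, induction gives
$$
\delta_j\le e^{B_j}\eta\big(3B_j+\sqrt{2BB_j}\big)\le\frac{10e^{2B}B}{\sqrt T}\le\frac\epsilon4 .
$$

By Markov's inequality, the simulated output or probe has empirical $L_2$ error above $\epsilon/2$ with probability at most $1/4$. Likewise, $\sum_jN_j>4T$ with probability at most $1/4$. Fix an outcome in which neither event occurs.

On each final cell, the simulated function agrees with a member of $\mathcal G_{B'}^{\rm bias}$. Replace it by the nearest element of that cell's $(\epsilon/2)$-cover. The resulting vector in $\mathbb R^m$ is within $\epsilon$ of the original function.

**Step 4: counting.** The resulting vector is determined by the following data, read in the order of the simulation. At every stage, the data read so far determine the current cells.

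1. The ordered list of the non-zero counts $N_j$. Their sum is at most $4T$, so there are at most $2^{4T}$ lists.
2. For each layer with $N_j>0$ and each current cell, $T$ cover elements. The logarithm of the number of choices is at most $4T^2\,2^{4T}H(\mathcal P_{B'}^{\rm bias},1/T)$.
3. The restrictions to $Z$ of at most $4T$ functions $\chi_{jt}$. By Sauer's lemma, $g$ induces at most $(|Z|+1)^T$ sign patterns on $Z$. For each of them, $\tau$ gives at most $|Z|+1$ outcomes. The logarithm of the total is $O(T^4)$.
4. One cover element for each final cell. This contributes at most $2^{4T}H(\mathcal G_{B'}^{\rm bias},\epsilon/2)$.

We never need to record the vectors $u_{jt}$ or the positions of the layers. Adding the four logarithms proves the theorem. $\square$

### A.2 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Put $a=W_1^0x$, so that $\|a\|\le1$. In a bias-only network of radius $B'$, coordinate $l$ of any hidden layer is a $1$-Lipschitz function of $a_l$. At $x=0$, the layer has norm at most $B'$. So every probe with $j\ge1$ belongs to the class $\mathcal A$ of functions
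$$
x\mapsto\alpha+\sum_lv_l\psi_l(a_l),
$$
where $|\alpha|\le B'+1$, $\|v\|\le1$, and each $\psi_l$ is $1$-Lipschitz with $\psi_l(0)=0$. Every output has the form $f_k\circ g$ with $g\in\mathcal A$. Probes with $j=0$ are affine.

Fix a sample, and let $Y_l=\sup_\psi|\sum_i\xi_i\psi(a_{il})|$. Write $\psi$ as the integral of its derivative and apply Minkowski's inequality. If $a_1^*\ge a_2^*\ge\cdots$ are the numbers $|a_{il}|$ in decreasing order, we get
$$
\begin{aligned}
(\mathbb EY_l^2)^{1/2}&\le2\int_0^\infty\sqrt{\#\{i:|a_{il}|\ge t\}}\,dt\\
&\le2\sum_i\frac{a_i^*}{\sqrt i}
\le2\Big((1+\ln m)\sum_ia_{il}^2\Big)^{1/2}.
\end{aligned}
$$
By Cauchy–Schwarz over $l$,
$$
\mathcal R_m(\mathcal A)\le\frac{B'+1+2\sqrt{1+\ln m}}{\sqrt m}.
$$
By (3) and (2), $H(\mathcal A,\delta)$ is at most polynomial in $B'/\delta$. Both entropies on the right of Theorem 1 are therefore polynomial in $T$. A final application of (2) gives the claim. $\square$

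*Proof of Corollary 3.* Suppose that alternative 2 fails. For any $B$ and $\gamma$, the dimension $\operatorname{fat}(\mathcal T_{30B}^{f,W_0},\gamma)$ is then bounded over $f\in\Phi$ and $\|W_0\|\le B$. Alternative 1 follows from (2) and (4).

Suppose that alternative 2 holds. Take
$$
x_i=\frac{(a_i/R,\,1)}{\sqrt2},\qquad W_0=\sqrt2R\,[\,I\ \ 0\,],\qquad W_y=W_0+[\,0\ \ \sqrt2\,b_y\,].
$$
Then $W_yx_i=a_i+b_y$. With $B=\sqrt2R$, arbitrarily many points are shattered with margin $\gamma$. By (3), alternative 1 fails. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Maurer's inequality [Mau16] states that, for $1$-Lipschitz $\psi_i:\mathbb R^n\to\mathbb R$ and any class of $\mathbb R^n$-valued maps $g$,
$$
\mathbb E\sup_g\sum_i\xi_i\psi_i(g(x_i))\le\sqrt2\,\mathbb E\sup_g\sum_{i,l}\xi_{il}\,g_l(x_i).
$$
Take $\psi_i=f(W_0x_i+\cdot)$ and $g(x)=(W-W_0)x$. This gives $\mathcal R_m\le B\sqrt{2n/m}$, and hence $\mathrm{SC}(\mathcal F_B^{f,W_0},2\epsilon)\le nB^2/\epsilon^2$.

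For the other term, let $E$ be the section of $W_0\mathbb B^d$ spanned by the axes with $\sigma_j>2\epsilon$. Take a maximal $4\epsilon$-separated subset of $E$. Within the span of $E$, the open balls of radius $2\epsilon$ around its points are disjoint and lie in $2E$. So the subset has at most $\nu_\epsilon$ points. It is a $6\epsilon$-net of $W_0\mathbb B^d$.

For $\|b\|\le30B$, the function $a\mapsto f(a+b)-f(a)$ is $2$-Lipschitz and bounded by $30B$. Rounding its values on the net to multiples of $2\epsilon$ shows that
$$
H(\mathcal T_{30B}^{f,W_0},13\epsilon)\le\nu_\epsilon\ln(32B/\epsilon).
$$

Let $C_1\geq 52$ be a sufficiently large constant. If $B\le C_1\epsilon$, then $\mathcal R_1\le B$, and the sample complexity at accuracy $C_1\epsilon$ is $1$. Otherwise, (4) gives
$$
\mathrm{SC}(\mathcal F_B^{f,W_0},C_1\epsilon)\le2^{B^2/(2\epsilon^2)}\big(1+\nu_\epsilon\ln(32B/\epsilon)\big)\le2^{B^2/\epsilon^2}\nu_\epsilon .
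$$

**Lower bound.** After rotating the input and output spaces, we may assume that $W_0$ is diagonal with entries $\sigma_j$. Define
$$
p=\lceil\log_2n\rceil,\qquad r=\min\{p,\lceil B^2/\epsilon^2\rceil\},\qquad\gamma=B/\sqrt r,
$$
$$
Q_0=\min\{n,2^{B^2/\epsilon^2}\nu_\epsilon\},\qquad Q=\lceil Q_0/2\rceil.
$$
Then $\gamma\ge\epsilon/\sqrt2$. Since $n\ge20$, we also have $Q\le n-2p$.

Let $D$ be the $p\times p$ diagonal matrix with entries $\sigma_j+\frac\gamma2\mathbf 1_{j\le r}$. The ellipsoid $D(\frac12\mathbb B^p)$ contains a $(\gamma/8)$-separated set of size at least
$$
\prod_{j\le r}(2+4\sigma_j/\gamma)\prod_{r<j\le p}\max\{1,4\sigma_j/\gamma\}.
$$
We claim that this is at least $Q_0$. If $r=p$, it is at least $2^p\ge n$. If $r<p$, then $\gamma\le\epsilon$, and there are two cases. When $\sigma_p>\epsilon$, every factor is at least $2$, so the product is again at least $n$. When $\sigma_p\le\epsilon$, the product is at least $2^r\nu_\epsilon\ge Q_0$.

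We can therefore choose $v_1,\dots,v_Q\in\frac12\mathbb B^p$ such that the points $Dv_i$ are $(\gamma/8)$-separated. Choose also $(\gamma/4)$-separated codewords $\phi(w)\in\frac\gamma2\mathbb B^{n-2p}$, one for each $w\in\{\pm1\}^Q$. The pairs $(Dv_i,\phi(w)/2)$ are $(\gamma/8)$-separated. So there is a $1$-Lipschitz $f$, depending only on the first $p$ and the last $n-2p$ coordinates, that takes the value $w_i\gamma/16$ at each such pair.

Consider the $rQ$ inputs $x_{ig}=v_i+\frac12e_{p+g}$, for $i\le Q$ and $g\le r$. Given labelings $w^1,\dots,w^r\in\{\pm1\}^Q$, form $W$ from $W_0$ as follows:

- add $\gamma/2$ to the first $r$ diagonal entries;
- for each $g$, put $\phi(w^g)$ in the last $n-2p$ rows of column $p+g$.

Then $\|W-W_0\|_F^2\le B^2/2$ and $f(Wx_{ig})=w_i^g\gamma/16$. So these inputs are shattered with margin $\gamma/16$. By (3), every $m\le M_\epsilon=B^2Q_0/\epsilon^2$ satisfies
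$$
\mathcal R_m\ge\frac1{32}\min\{\gamma,B\sqrt{Q/m}\}\ge\frac\epsilon{32\sqrt2}>\frac\epsilon{50}.\qquad\square
$$

### A.4 Proof of Theorem 3

We use the following standard facts [BLM13, DS01].

- If $\psi$ is $1$-Lipschitz and $\omega\sim\mathcal N(0,vI)$, then $\mathbb Ee^{\lambda(\psi(\omega)-\mathbb E\psi(\omega))}\le e^{\lambda^2v/2}$ for all real $\lambda$.
- For probability measures $\rho,\pi$, we have $\int G\,d\rho\le\mathrm{KL}(\rho\|\pi)+\ln\int e^G\,d\pi$.
- Consider a $q\times p$ standard Gaussian matrix with $q\le p$. Its largest singular value is at most $\sqrt p+\sqrt q+t$, and its smallest is at least $\sqrt p-\sqrt q-t$. Each bound fails with probability at most $e^{-t^2/2}$.

Let $\zeta\sim\mathcal N(0,I/n)$, and define $S_tf(z)=\mathbb Ef(z+\sqrt t\,\zeta)$. Then $S_tS_{t'}=S_{t+t'}$ and $|S_tf-f|\le\sqrt t$. Write $\Pi_V$ and $\Pi_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement.

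**Lemma 2.** *In the setting of Theorem 3, fix $f$, suppose that $n\ge8Ls^2d/\epsilon^2$, and let $K=\lceil L^2B^2/\epsilon^2\rceil$. With probability at least $1-2e^{-\epsilon^2n/(2s^2)}$, we have $\|W_0\|\le3s$, and for every $b$ with $\|b\|\le B$ there is a subspace $V$ of dimension at most $K$ such that*
$$
\big|f(W_0x+b)-S_{s^2\|\Pi_V^\perp x\|^2}f(W_0\Pi_Vx+b)\big|\le20\epsilon\qquad\text{for all }x\in\mathbb B^d .
$$

*Proof.* Put $t_l=4^l\epsilon^2$, and let $J$ be the least integer with $t_J\ge\epsilon^2+s^2$. Then $J\le2L$ and $\sum_{l<J}\sqrt{t_l}\le2^J\epsilon\le3s$.

**Step 1: splitting a fixed sequence into scales.** Fix $x_1,\dots,x_K\in\mathbb B^d$ and signs $y_1,\dots,y_K$. Let $\Pi_j$ be the projection onto the span of $x_1,\dots,x_j$, and define
$$
p_j=W_0\Pi_{j-1}x_j,\qquad\omega_j=W_0\Pi_{j-1}^\perp x_j,\qquad v_j=s^2\|\Pi_{j-1}^\perp x_j\|^2 .
$$
The vectors $\Pi_{j-1}^\perp x_j$ are orthogonal. Hence the $\omega_j\sim\mathcal N(0,v_jI/n)$ are independent, and $p_j$ is a fixed linear combination of $\omega_1,\dots,\omega_{j-1}$. We will bound
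$$
G(b)=\sum_{j=1}^Ky_j\big[S_{t_0}f(p_j+\omega_j+b)-S_{t_0+v_j}f(p_j+b)\big]
$$
uniformly in $b$.

Let $v_{jl}\le3t_l$ be the length of $[t_l,t_{l+1}]\cap[t_0,t_0+v_j]$. On an enlarged probability space, write $\omega_j=\sum_{l<J}\omega_{jl}$ with independent $\omega_{jl}\sim\mathcal N(0,v_{jl}I/n)$. Put $q_{jl}=p_j+\sum_{l'>l}\omega_{jl'}$ and
$$
G_l(u)=\sum_{j=1}^Ky_j\big[f(q_{jl}+\omega_{jl}+u)-S_{v_{jl}}f(q_{jl}+u)\big].
$$
Then
$$
G(b)=\sum_{l<J}(S_{t_l}G_l)(b). \tag{5}
$$
Indeed, fix $j$. Terms with $v_{jl}=0$ vanish. For the others, $t_l+v_{jl}=t_{l+1}$, except that in the last one $t_l+v_{jl}=t_0+v_j$ and $q_{jl}=p_j$. So the sum over $l$ telescopes.

**Step 2: bounding one scale.** Reveal the $\omega_{jl}$ in order of increasing $j$, and for each $j$ in order of decreasing $l$. Then $q_{jl}$ is known before $\omega_{jl}$ is revealed. Applying Gaussian concentration conditionally to each summand gives, for every fixed $u$,
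$$
\mathbb Ee^{\lambda G_l(u)}\le e^{3\lambda^2Kt_l/(2n)}.
$$

Let $\pi=\mathcal N(0,t_lI/n)$ and $\kappa=K\epsilon^2n/s^2$, and fix $\lambda>0$. By Markov's inequality, with probability at least $1-e^{-\kappa}$,
$$
\ln\int e^{\lambda G_l}\,d\pi\le\frac{3\lambda^2Kt_l}{2n}+\kappa .
$$
The measure $\rho=\mathcal N(b,t_lI/n)$ has $\mathrm{KL}(\rho\|\pi)=n\|b\|^2/(2t_l)$. So on this event, simultaneously for all $\|b\|\le B$,
$$
(S_{t_l}G_l)(b)\le\frac1\lambda\Big(\frac{nB^2}{2t_l}+\kappa\Big)+\frac{3\lambda Kt_l}{2n}.
$$
The minimizing $\lambda$ is deterministic. With that choice, the right-hand side is at most $B\sqrt{3K}+\sqrt{6\kappa Kt_l/n}$.

Summing over $l$ in (5), we find that with probability at least $1-Je^{-\kappa}$,
$$
\sup_{\|b\|\le B}G(b)\le2LB\sqrt{3K}+3\sqrt6\,K\epsilon\le11K\epsilon. \tag{6}
$$

**Step 3: a greedy choice of directions.** Let $X$ be an $(\epsilon/s)$-net of $\mathbb B^d$ with $|X|\le(3s/\epsilon)^d$. We have
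$$
\ln\big(J(2|X|)^K\big)\le4KdL\le\kappa/2.
$$
So with probability at least $1-e^{-\kappa/2}$, inequality (6) holds for all sequences in $X$ and all signs. Since $d\le n$, we also have $\|W_0\|\le3s$ with probability at least $1-e^{-n/2}$. Assume that both events hold, and fix $b$.

Start with $V=\{0\}$. As long as some $x\in X$ satisfies
$$
\big|S_{t_0}f(W_0x+b)-S_{t_0+s^2\|\Pi_V^\perp x\|^2}f(W_0\Pi_Vx+b)\big|>11\epsilon,
$$
replace $V$ by the span of $V$ and $x$. If this happened $K$ times, the chosen points and the signs of their deviations would contradict (6). So the process stops with $\dim V<K$.

Removing $t_0$ from the two terms costs at most $2\epsilon$. The resulting functions of $x$ are $3s$-Lipschitz and $4s$-Lipschitz, respectively. Passing from $X$ to $\mathbb B^d$ therefore costs at most $7\epsilon$, for a total of $20\epsilon$. $\square$

*Proof of part 1.* On the event of Lemma 2, every member of $\mathcal T_B^{f,W_0}$ is uniformly within $20\epsilon$ of a function
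$$
x\mapsto\Psi\Big(Ux,\sqrt{\|x\|^2-\|Ux\|^2}\Big).
$$
Here $U$ has $K$ rows, consisting of an orthonormal basis of $V$ padded with zeros, and $\Psi(z,t)=\mathbb Ef(W_0U^\top z+st\zeta+b)$. On $\mathbb B^{K+1}$, the function $\Psi$ is $4s$-Lipschitz and satisfies $|\Psi-f(0)|\le B+4s$. We cover $U$ and $\Psi$ separately.

Let $\delta=\epsilon^2/s^2$, and fix a sample. Cover each coordinate of $Ux$ at scale $\delta/\sqrt K$, which costs entropy $CK^2/\delta^2$ in total. Project the approximation onto the ball of radius $\|x\|$, and call the result $\hat z$. The mean of $\|\hat z-Ux\|^2$ over the sample is at most $\delta^2$. Moreover,
$$
\Big|\sqrt{\|x\|^2-\|\hat z\|^2}-\sqrt{\|x\|^2-\|Ux\|^2}\Big|^2\le2\|\hat z-Ux\|.
$$
The argument of $\Psi$ thus has mean squared error at most $3\delta$. This changes the function by at most $4s\sqrt{3\delta}\le7\epsilon$ in the empirical $L_2$ metric.

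Next, round $\Psi-f(0)$ to multiples of $2\epsilon$ on an $(\epsilon/s)$-net of $\mathbb B^{K+1}$. This determines $\Psi$ uniformly to within $5\epsilon$. Altogether,
$$
H(\mathcal T_B^{f,W_0},32\epsilon)\le\frac{CK^2s^4}{\epsilon^4}+\Big(\frac{3s}\epsilon\Big)^{K+1}\ln\frac{C(B+s)}\epsilon\le e^{CKL}.
$$
Apply this with $(30B,\epsilon/128)$ in place of $(B,\epsilon)$, and substitute into (4). $\square$

*Proof of part 2.* Let $Q=\lfloor\min\{n/2,d/8\}\rfloor$, which we may assume is positive, and let $\gamma=\epsilon/4$. Choose $(\gamma/2)$-separated codewords $\phi(w)\in\gamma\mathbb B^Q$ for $w\in\{\pm1\}^Q$. The points $(\frac\gamma2e_i,\frac12\phi(w))\in\mathbb R^{2Q}$ are $(\gamma/4)$-separated. Let $f$ be a $1$-Lipschitz function of the first $2Q$ coordinates that takes the value $w_i\gamma/8$ at these points. It does not depend on $W_0$.

Let $W'$ consist of the first $2Q\le d/4$ rows of $W_0$. With probability at least $1-e^{-d/32}$, its smallest singular value is at least $\frac s4\sqrt{d/n}\ge\gamma$. On this event, its row space contains vectors $v_i$ with $\|v_i\|\le1/2$ and $W'v_i=(\frac\gamma2e_i,0)$.

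Pick a unit vector $v\in\ker W'$, and set
$$
x_i=v_i+v/2,\qquad W_w=W_0+(0,\phi(w),0)\,v^\top .
$$
Then $\|x_i\|\le1$, $\|W_w-W_0\|_F\le\gamma\le B$, and $f(W_wx_i)=w_i\epsilon/32$. So $x_1,\dots,x_Q$ are shattered with margin $\epsilon/32$. $\square$
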